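# Initial Ordering of Lags in Gaussian Autoregression Is Consistent at Almost Every Horizon up to Saturation

Claude

*Autonomous unpublished manuscript*

*A least squares autoregression with $M$ lags, fitted to a series of length $N$, saturates at $M=N/2$. For a fixed nonexplosive autoregression with independent Gaussian errors, we show that the $t$ statistics of this fit place the true lags ahead of the spurious ones. This holds simultaneously for all $M<N/2$ outside an exceptional set whose size is bounded by a power of $\log N$. In particular, some fits with only polylogarithmically many residual degrees of freedom order the lags correctly. The exceptional set is nonrandom, does not depend on the model, and can be avoided by an observable test. Unit roots of any multiplicity are allowed. At the same horizons, ordering followed by a nested information criterion search is strongly consistent, provided the penalty is $o(N)$ and at least a sufficiently large multiple of $\log N$.*

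**Keywords** Autoregression; Concentration of measure; Consistency; Generalized information criterion; Ordering of variables; Unit roots.

**Mathematics Subject Classification** 62M10; 62J05; 60B20.

## 1. Introduction

Let $Y_1,\dots,Y_N$ follow the autoregressive model

$$\phi(B)Y_t=\varepsilon_t,\quad p<t\le N,\qquad \phi(z)=1-\beta_1z-\dots-\beta_pz^p, \tag{1}$$

where $B$ is the backshift operator. Put $\beta_k=0$ for $k>p$. We want to recover the set $\Gamma=\{k:\beta_k\ne0\}$. As $p$ is unknown, one chooses a *horizon*, an integer $1\le M<N/2$, and regresses $Y_t$ on $Y_{t-1},\dots,Y_{t-M}$ for $M<t\le N$. This gives $n=N-M$ equations and $\nu=N-2M$ residual degrees of freedom.

To avoid examining $2^M$ subsets, Zheng and Loh (1995, 1997) proposed to order the regressors by their $t$ statistics in the full model and to search only the resulting nested list. Their second paper includes an application to autoregression. Mielniczuk and Teisseyre (2012) developed the method for a logarithmic criterion. For autoregression, their Theorem 2.6 shows that a nested search recovers the largest true lag when $M^2/n\to0$ and the penalty is $o(n)$ but of larger order than $M$. They examined the complete two-step procedure for autoregression by simulation, and found that performance depends strongly on the horizon. This raises the question of how long the horizon can be.

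The standard theory of long autoregressions compares the sample covariance matrix of the lags with its expectation. Berk (1974) assumes $M^3/N\to0$, and Jirak (2012) obtains simultaneous bounds for Yule–Walker coefficients when $M$ grows as a small power of $N$. The comparison fails once $M$ is proportional to $N$. Even for white noise, the largest eigenvalue of the matrix then diverges (see Onatski, 2025) and the smallest tends to zero (Onatski and Kargin, 2024).

Other results concern different settings. Selection by full-model statistics has been justified in proportional dimension for exogenous regressors (Bai et al., 2018), whereas in (1) the design and the errors are made of the same variables. Penalized and greedy methods (Nardi and Rinaldo, 2011; Ing, 2020) avoid the full least squares fit. Order selection with unit roots and a bounded horizon is treated by Tsay (1984), Pötscher (1989) and Nielsen (2006).

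We prove that, for Gaussian errors and a fixed nonexplosive $\phi$, the ordering is correct at all but polylogarithmically many of the roughly $N/2$ possible horizons. So there is no barrier at $\sqrt N$, at $N/\log N$, or at any fraction of $N$ below $1/2$. To our knowledge, no published consistency result for least squares autoregression covers $M/n\to1$. The proof uses only a crude polynomial bound on the conditioning of the design. It rests on the fact that changing the noise on a small set of frequencies can be offset by adding a few lags.

Section 2 gives the assumptions, the results and their limitations. All proofs are in the Appendix.

## 2. Preliminaries and Results

For $S\subseteq\{1,\dots,M\}$, let $RSS_M(S)$ be the residual sum of squares from regressing $Y_t$, $M<t\le N$, on the lags in $S$. Let $RSS_M$, $\widehat\beta_k$ and $T_k$ be the residual sum of squares, the coefficients and the $t$ statistics of the full model. Thus

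$$1+T_k^2/\nu=RSS_M(\{1,\dots,M\}\setminus\{k\})/RSS_M .$$

The criterion of Mielniczuk and Teisseyre (2012) is

$$\widetilde{GIC}(S)=n\log\frac{RSS_M(S)}{n-c_{n,|S|}}+|S|\,a_N .$$

We use the following conditions.

(A1) The errors $\varepsilon_t$ are independent $N(0,\sigma^2)$, with $\sigma>0$.

(A2) The polynomial $\phi$ has no zeros in the open unit disc.

(A3) Neither $\phi$, $\sigma$ nor the initial values $Y_1,\dots,Y_p$ depend on $N$, and the initial values are independent of $\varepsilon_{p+1},\varepsilon_{p+2},\dots$.

(A4) $0\le c_{n,j}\le j$, $a_N/N\to0$ and $a_N\ge C_p\log N$, where $C_p$ is a sufficiently large constant depending only on $p$.

Condition (A2) covers causal stationary processes and allows arbitrary roots on the unit circle.

### 2.1. Ordering of the Lags

Put

$$\tau_k=\frac{\beta_k^2}{1+\beta_1^2+\dots+\beta_{k-1}^2},$$

so that $\tau_k>0$ exactly when $k\in\Gamma$.

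**Theorem 2.1.** *There are absolute constants $C$ and $N_0$ with the following property. For $N\ge N_0$ and every integer $D\ge\log^2N$ there is a set $\mathcal E(N,D)$ of at most $D^C$ horizons, depending only on $N$ and $D$, such that under* (A1), *with probability at least $1-N^{-3}$,*

$$\max_{k\le M}\left|\frac{1+T_k^2/\nu}{1+\tau_k}-1\right|\le\frac1D,\qquad
\max_{k\le D}|\widehat\beta_k-\beta_k|\le\frac1D\Big(1+\sum_j\beta_j^2\Big)^{1/2}. \tag{2}$$

*These bounds hold simultaneously for all horizons $M\notin\mathcal E(N,D)$, all $p\le D$, all $\phi$ satisfying* (A2), *and all initial values. On this event, at these horizons, $\min_{k\in\Gamma}|T_k|>\max_{k\notin\Gamma}|T_k|$ whenever $\min_{k\in\Gamma}\tau_k\ge3/D$.*

Some horizon outside $\mathcal E(N,D)$ has $\nu\le2D^C+2$, as long as there are more than $D^C$ horizons. With $D=\lceil\log^2N\rceil$, about $N/2$ coefficients are then fitted with polylogarithmically many equations to spare. For a fixed model, the nonzero coefficients are nevertheless identified and consistently estimated. Taking $D$ to be a small power of $N$ allows $p$ to grow and the $\tau_k$ to decay polynomially, with $o(N)$ exceptional horizons.

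### 2.2. Two-step Procedure

**Step 1.** Order the lags so that $|T_{i_1}|\ge\dots\ge|T_{i_M}|$.

**Step 2.** Let $\widehat\Gamma_M$ minimize $\widetilde{GIC}$ over the sets $\{i_1,\dots,i_j\}$, $0\le j\le M$.

**Theorem 2.2.** *Assume* (A1)–(A4), *and let $\mathcal E_N=\mathcal E(N,\lceil\log^2N\rceil)$. Almost surely, for all sufficiently large $N$,*

$$\widehat\Gamma_M=\Gamma\quad\text{for every horizon }M\notin\mathcal E_N .$$

*At these horizons $\widehat\Gamma_M$ is also the unique minimizer of $\widetilde{GIC}$ over all $2^M$ subsets.*

### 2.3. Choice of the Horizon

The exceptional set can be avoided by checking that the residual sum of squares changes little near $M$. Given a positive integer $u$, call $M$ *accepted* if

$$u<M<N/2-u\qquad\text{and}\qquad RSS_{M-u}\le(1+1/u)\,RSS_{M+u}.$$

**Theorem 2.3.** *There is an absolute integer $C_1$ such that, for $u=D^{C_1}$, the following holds in the setting of Theorem 2.1 with probability at least $1-N^{-3}$. For all the models considered there, no accepted horizon lies in $\mathcal E(N,D)$, and at most $u^3$ horizons are not accepted.*

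Take $D=\lceil\log^2N\rceil$ and assume (A1)–(A4). Any prescribed horizon may be replaced by the nearest accepted one. Almost surely, this eventually moves it by at most a power of $\log N$, and the resulting procedure is strongly consistent.

**Remark 2.1.** The exponents $C$ and $C_1$ given by the proof are very large, so the results are asymptotic and do not suggest a practical tuning. By construction, the exceptional set contains the shortest and the longest horizons. We do not know whether it contains others. Hence we do not claim consistency along every prescribed sequence of horizons without the adjustment above.

## Appendix

We take $\sigma=1$. Throughout, $N$ exceeds an absolute constant and $D\ge\log^2N$ is an integer. The lemmas will also be applied with powers of $D$ in place of $D$.

The main step is Lemma A.2, which treats complex white noise. Lemma A.4 transfers it to real white noise, and a deterministic argument then gives Theorem 2.1.

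### A.1. Filters

A *filter* is a complex polynomial $b=\sum b_kz^k$. We write $\|b\|$ for the Euclidean norm of its coefficients and $\|b\|_\infty$ for its maximum modulus on the unit circle. The filter $\bar b$ has the conjugate coefficients, and $b_W=(b_k)_{k\in W}$. For a power series $b$, its truncation at degree $D$ is $[b]_D$.

Fix a horizon $M$. For integers $-M\le j<\nu/3$, let $\mathcal P_j$ be the space of filters of degree at most $M+j$, and put

$$I_j=\{M+j+1,\dots,N-j\},\qquad \|b\|_{j,x}^2=\sum_{t\in I_j}|b(B)x_t|^2 .$$

Then $|I_j|>M+j$. As $j$ increases, the spaces grow and the seminorms decrease.

If $g$ is a Laurent polynomial with exponents in $[-m,m]$, then

$$\|gb\|_{j+m,x}\le\|g\|_\infty\|b\|_{j,x}. \tag{3}$$

Indeed, replacing $b(B)x_t$ by zero outside $I_j$ does not change the left side, and Parseval's identity gives the bound. Similarly, if $g_1,g_2$ have exponents in $[-m,m]$ and $|g_1|^2+|g_2|^2\le1$ on the circle, then

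$$\|g_1b\|_{j+m,x}^2+\|g_2b\|_{j+m,x}^2\le\|b\|_{j,x}^2,\qquad
\|g_1b+g_2b'\|_{j+m,x}^2\le\|b\|_{j,x}^2+\|b'\|_{j,x}^2. \tag{4}$$

For an integer $2\le q\le e^D$, put $s=1-1/q$ and

$$H_q(z)=(1-z)\sum_{k=0}^{qD-1}(sz)^k=\frac{1-z}{1-sz}\big(1-(sz)^{qD}\big).$$

On the closed unit disc $|1-z|/|1-sz|\le2/(1+s)\le1+1/q$. Also $s^{qD}\le1/q$. Therefore

$$\deg H_q=qD,\qquad H_q(0)=1,\qquad |H_q(z)|\le\min\{e^{2/q},\,q|1-z|\}\quad(|z|\le1). \tag{5}$$

Polynomials of this kind are familiar from the power sum method (Halász, 1983).

### A.2. Conditioning of the Design

Let $L=4N$ and $\theta_l=2\pi l/L$, with $l$ taken modulo $L$. For independent standard complex normal variables $\xi_l$, the periodic sequence

$$x_t=L^{-1/2}\sum_l\xi_le^{-it\theta_l}$$

is standard complex white noise on each period.

Define a second sequence by the same formula, keeping $\xi_l$ for $0<l<L/2$, using $\bar\xi_l$ at index $-l$, and using $\sqrt2\operatorname{Re}\xi_l$ at $l=0,L/2$. It is standard real white noise on each period, so we may take it to be $\varepsilon$. Thus $x$ and $\varepsilon$ have the same Fourier coefficients at frequencies in $(0,\pi)$.

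Call an $L$-periodic sequence $y$ *regular* if its Fourier coefficients have modulus at most $N$ and

$$\sum_{t\in I}|b(B)y_t|^2\ge N^{-20}\|b\|^2$$

for all filters of degree at most $N$ and all intervals with $|I|>\deg b$. For regular $y$,

$$N^{-10}\|b\|\le\|b\|_{j,y}\le2N^{3/2}\|b\|,\qquad b\in\mathcal P_j. \tag{6}$$

Suppose $y,y'$ are regular and $|g(e^{i\theta_l})|\le2e^{-D}$ wherever their Fourier coefficients differ. For $\deg b\le N$, Parseval's identity gives

$$\big|\,\|gb\|_{j,y}-\|gb\|_{j,y'}\big|\le8N^{3/2}e^{-D}\|b\|\le e^{-D/2}N^{-10}\|b\|. \tag{7}$$

**Lemma A.1.** *Each of $x$ and $\varepsilon$ is regular with probability at least $1-N^{-4}$.*

*Proof.* We use eigenvalue counting in the manner of Wegner (1981). The sensitivity of a Hankel matrix to Hankel perturbations, on which the argument depends, also underlies the results of Rump (2003).

Let $\mathbf H=(y_{i+j})_{0\le i,j<r}$, where the $y_s$ are independent standard real or complex normal variables. On $\mathbb R^r$, respectively $\mathbb C^r=\mathbb R^{2r}$, the map $v\mapsto\overline{\mathbf Hv}$ is a real symmetric operator. Its ordered eigenvalues $\gamma_i$ satisfy $\min_i|\gamma_i|=s_{\min}(\mathbf H)$. Its quadratic form is $\operatorname{Re}\sum_sy_s(v^2)_s$, where $v$ is viewed as a polynomial.

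The $\gamma_i$ are Lipschitz, so they are all differentiable almost everywhere. At such a point the gradient of $\gamma_i$ in the real coordinates of $y$ has length $\|v^2\|$, for a unit eigenvector $v$. This includes multiple eigenvalues, since differentiability forces each perturbation, compressed to the eigenspace, to be scalar. By Parseval and Cauchy–Schwarz, $\|v^2\|\ge\|v\|^2=1$. Hence

$$P(s_{\min}(\mathbf H)\le t)\le\sum_i\sum_w\mathbf E\big[\mathbf 1\{|\gamma_i|\le t\}\,|\partial\gamma_i/\partial w|\big],$$

where $w$ runs over at most $4r$ real coordinates.

Fix all coordinates except $w$. The characteristic polynomial has degree at most $2r$ in $w$, so $\gamma_i$ takes every value, with finitely many exceptions, at most $2r$ times. The density of $w$ is at most one. By change of variables, each expectation is at most $4rt$, and so

$$P(s_{\min}(\mathbf H)\le t)\le32r^3t .$$

Take $t=N^{-10}$ and sum over $r\le N+1$ and the $L$ starting positions. The total is $O(N^{-5})$. The bound on the Fourier coefficients fails with exponentially small probability. ∎

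### A.3. Complex White Noise

Put

$$\rho_j(x)=\min\{\|b\|_{j,x}^2:\ b\in\mathcal P_j,\ b_0=1\}.$$

Let $\mu_j$ be its smallest median under complex white noise, and let $R_M=\mu_0$. We write $R$ for $R_M$ when $M$ is fixed. The sequence $R_M$ is nonincreasing. By Lemma A.1 and Markov's inequality, $N^{-20}\le R_M\le2N$.

For $D\le M$ and $3D<\nu$, call a sequence $y$ *$D$-flat at $M$* if it has the following two properties.

(F1) $\|b\|_{D,y}^2\ge(1-1/D)R\,|b_0|^2$ for all $b\in\mathcal P_D$.

(F2) For every $W\subseteq\{1,\dots,N\}$ with $|W|\le D$, there is $\psi\in\mathcal P_{-D}$ with $\psi_0=1$, $\psi_W=0$ and $\|\psi\|_{-D,y}^2\le(1+1/D)R$.

Together they say that any $D$ lags can be deleted at almost no cost.

Let $m=D^{30}$ and $\lambda=1+3D^{-2}$. If $D^{33}>N$, let $\mathcal F(D)$ consist of all horizons. Otherwise let it consist of the horizons that fail at least one of the conditions

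$$6m<M<N/2-6m,\qquad R_{M-6m}\le\lambda R_{M+6m}. \tag{8}$$

The sum of $\log(R_{M-6m}/R_{M+6m})$ over the range in (8) telescopes and is at most $12m\log(2N^{21})$. Each violation of the second condition contributes more than $D^{-2}$. Therefore

$$|\mathcal F(D)|\le D^{33}. \tag{9}$$

**Lemma A.2.** *With probability at least $1-2N^{-4}$, complex white noise is regular and $D$-flat at every $M\notin\mathcal F(D)$.*

*Proof.* We may assume $D^{33}\le N$. Fix $M\notin\mathcal F(D)$. The law of $\rho_j$ depends only on the number of equations, $N-M-2j$, and the degree, $M+j$. Horizon $M+2j$ has the same number of equations and degree $M+2j$. By monotonicity in the degree and in $j$,

$$R/\lambda\le R_{M+6m}\le\mu_j\le R_{M-6m}\le\lambda R,\qquad|j|\le3m. \tag{10}$$

*Step 1: changing a few frequency blocks.* Divide the circle into $D^{16}$ equal arcs and group the $\xi_l$ into the corresponding independent blocks. Given at most $D^{12}$ arcs with midpoints $\vartheta_s$, put

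$$h(z)=\prod_sH_q(e^{-i\vartheta_s}z)^D,\qquad q=2D^{15}.$$

By (5), $h_0=1$, $\deg h\le2D^{29}\le m$ and $\|h\|_\infty\le e^{1/D^2}$. On the arc with midpoint $\vartheta_s$ we have $q|1-e^{-i\vartheta_s}z|\le2\pi/D\le1/e$, so $|h|\le2e^{-D}$ there.

If $y,y'$ are regular and agree outside the chosen blocks, then (3), (6) and (7) give

$$hb\in\mathcal P_{j+m},\qquad\|hb\|_{j+m,y'}^2\le\lambda\|b\|_{j,y}^2\qquad(b\in\mathcal P_j). \tag{11}$$

The filter $h$ depends only on the chosen arcs.

*Step 2: concentration.* Let $d(x,\mathcal A)$ be the least number of blocks in which $x$ differs from a point of $\mathcal A$. The bounded differences inequality (McDiarmid, 1989), applied to both tails of this function of $D^{16}$ independent blocks, gives

$$P(\mathcal A)\,P(d(x,\mathcal A)\ge s)\le\exp(-s^2/D^{16}).$$

In particular,

$$P(\mathcal A)\ge e^{-D^2}\quad\Longrightarrow\quad P(d(x,\mathcal A)\ge D^{10})\le e^{-D^2}. \tag{12}$$

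Apply (12) to the regular sequences with $\rho_{2m}\ge\mu_{2m}$, and to those with $\rho_{-3m}\le\mu_{-3m}$. Both sets have probability at least $1/4$. By (10) and (11), outside an event of probability $2e^{-D^2}$, a regular $x$ satisfies

$$\rho_m(x)\ge\lambda^{-2}R,\qquad\rho_{-2m}(x)\le\lambda^2R. \tag{13}$$

The first inequality implies (F1). The second implies (F2) for $W=\emptyset$.

*Step 3: symmetry.* Consider the convex set of nearly optimal filters

$$\mathcal K(x)=\{b\in\mathcal P_{-m}:\ b_0=1,\ \|b\|_{-m,x}^2\le\lambda^3R\}.$$

Let $W\subseteq\{1,\dots,N\}$ with $1\le|W|\le D$, and let $v\in\mathbb C^W$. Let $\mathcal B$ be the set of regular $x$ that satisfy (13) and

$$\operatorname{Re}\langle b_W,v\rangle>0\quad\text{for all }b\in\mathcal K(x).$$

We claim that $P(\mathcal B)<e^{-D^2}$. The argument combines concentration with a group action, as in Gromov and Milman (1983).

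For $\omega\in\{\theta_0,\dots,\theta_{L-1}\}$, put $(U_\omega x)_t=e^{it\omega}x_t$ and $b_k^\omega=e^{-ik\omega}b_k$. The map $U_\omega$ preserves the law of $x$, regularity and (13), and

$$\|b\|_{j,U_\omega x}=\|b^\omega\|_{j,x}.$$

The vectors $(e^{-ik\omega})_{k\in W}$ average to zero over $\omega$. By Carathéodory's theorem, there are at most $2D+1$ frequencies $\omega_s$ and convex weights $w_s$ such that

$$\sum_sw_se^{-ik\omega_s}=0,\qquad k\in W. \tag{14}$$

Suppose $P(\mathcal B)\ge e^{-D^2}$. By (12), some sequence lies within distance $D^{10}$ of every set $U_{\omega_s}\mathcal B$. Hence there are $x^{(s)}\in\mathcal B$ such that the sequences $y^{(s)}=U_{\omega_s}x^{(s)}$ all agree outside $(2D+1)D^{10}\le D^{12}$ blocks.

Let $h$ be the filter of Step 1 for these blocks. Let $a$ attain $\rho_{-2m}(y^{(1)})$, and put $c=ha$. By (11) and (13), the single filter $c$ belongs to every $\mathcal K(y^{(s)})$. Thus $c^{\omega_s}\in\mathcal K(x^{(s)})$, and $\operatorname{Re}\langle c_W^{\omega_s},v\rangle>0$ for every $s$. By (14), the weighted average of these numbers is zero. This contradiction proves the claim.

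*Step 4: conclusion.* For each $W$, take an $N^{-26}$-net of the unit sphere of $\mathbb C^W$ with at most $(3N^{26})^{2D}$ points. There are at most $N^{60D}\le e^{D^2/2}$ triples $(M,W,v)$ with $v$ in the net. So, with probability at least $1-2N^{-4}$, $x$ is regular, satisfies (13) for every $M\notin\mathcal F(D)$, and lies in none of the corresponding sets $\mathcal B$.

For such $x$, the set $\mathcal K(x)$ is nonempty and compact, and (6) gives $\|b\|\le N^{11}$ on it. Suppose that $\|b_W\|>N^{-14}$ for all $b\in\mathcal K(x)$. By convexity, some unit vector $v$ satisfies $\operatorname{Re}\langle b_W,v\rangle>N^{-14}$ on $\mathcal K(x)$. Replacing $v$ by the nearest net point preserves positivity, so $x$ lies in one of the sets $\mathcal B$, a contradiction.

Hence some $b\in\mathcal K(x)$ has $\|b_W\|\le N^{-14}$. Let $\psi$ be $b$ with these coefficients set to zero. By (6) and $R\ge N^{-20}$,

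$$\|\psi\|_{-m,x}\le(\lambda^{3/2}+2N^{-5/2})\sqrt R .$$

This gives (F2). ∎

### A.4. Real White Noise

The symmetry used in Step 3 is not available for real noise. We transfer the conclusion by treating positive and negative frequencies separately. The following deterministic consequence of flatness is needed first.

**Lemma A.3.** *Let $y$ be regular and $D^5$-flat at $M$.*

(i) *For $b\in\mathcal P_D$, we have $\|b\|_{D,y}^2\ge(1-1/D)R\,\|[b]_D\|^2$.*

(ii) *Let $\psi$ be any filter supplied by* (F2) *with parameter $D^5$. If $\deg c\le D$, then $c\psi\in\mathcal P_{-D}$ and $\|c\psi\|_{-D,y}^2\le(1+1/D)R\,\|c\|^2$.*

*Proof.* Put $\delta=D^{-5}$, and let $j=\pm D$ and $0\le k\le D$. By (3), $\|z^k\psi\|_{j,y}^2\le(1+\delta)R$. If $b'\in\mathcal P_j$ is divisible by $z^{k+1}$, then (3) and (F1) give

$$\|z^k\psi+b'\|_{j,y}^2\ge\|\psi+z^{-k}b'\|_{j+k,y}^2\ge(1-\delta)R .$$

So, in the inner product of $\|\cdot\|_{j,y}$, the cosine between $z^k\psi$ and any nonzero such $b'$ has modulus at most $\sqrt{2\delta}$.

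For at most $D+2$ vectors whose pairwise cosines obey this bound, the squared norm of the sum is within a factor $1\pm(D+1)\sqrt{2\delta}$ of the sum of the squared norms. Applying this to the vectors $c_kz^k\psi$ proves (ii).

For (i), choose $\psi$ for $W=\{1,\dots,D\}$. Then $b=\sum_{k\le D}b_kz^k\psi+b'$, where $b'\in\mathcal P_D$ is divisible by $z^{D+1}$, and the same estimate applies. ∎

**Lemma A.4.** *Let $x$ and $\varepsilon$ be coupled as in Sec. A.2. If both are regular and $x$ is $D^{80}$-flat at $M$, then $\varepsilon$ is $D$-flat at $M$, with real filters in* (F2).

*Proof.* Fix $W\subseteq\{1,\dots,N\}$ with $|W|\le D$. At most $D\log_2N\le D^2$ primes divide an element of $W$, while there are more than $D^2$ primes below $D^3$. So some even $\ell\le2D^3$ divides no element of $W$. Put

$$h(z)=H_q(z^\ell)^D,\qquad q=D^3.$$

This real filter has $h_0=1$, $h_W=0$, degree at most $2D^8$, and $\|h\|_\infty\le e^{2/D^2}$. Also $|h(e^{i\theta})|\le e^{-D}$ when $\theta$ is within $1/(6D^6)$ of a multiple of $\pi$.

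Let $r=256D^{13}+1$ and define a Laurent polynomial by

$$\chi(e^{i\theta})=P\big\{\mathrm{Bin}\big(r,\tfrac12(1+\sin\theta)\big)>r/2\big\}.$$

Then $0\le\chi\le1$ on the circle. Conjugating the coefficients gives $\bar\chi(e^{i\theta})=\chi(e^{-i\theta})$, so $\chi+\bar\chi=1$.

By the Fejér–Riesz theorem, $\chi=f^*f$, where $f$ is a filter of degree at most $r$ and $f^*(z)=\bar f(1/z)$. Thus $|f|^2+|\bar f|^2=1$ on the circle, and $\|f\|^2=1/2$. Hoeffding's inequality gives

$$|f(e^{i\theta})|\le\exp(-r\sin^2\theta/4)\le e^{-D}\qquad\text{if }\sin\theta\le-1/(8D^6).$$

It follows that $|fh|\le2e^{-D}$ at all frequencies in $[-\pi,0]$. So (7) applies to $x$, $\varepsilon$ and $g=fh$. The degree of $fh$ is at most $d=D^{14}$. Below we use Lemma A.3 for $x$ with parameter $D^{16}$.

*Property* (F1). Since $\varepsilon$ is real, it suffices to consider real $b\in\mathcal P_D$. Taking constant terms in $hb=(\chi+\bar\chi)hb$ gives $b_0=2\operatorname{Re}\langle fhb,f\rangle$. Hence $b_0^2\le2\|[fhb]_d\|^2$.

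We have $\|fhb\|_{D+d,\varepsilon}=\|\bar fhb\|_{D+d,\varepsilon}$, so (4) gives

$$2\|fhb\|_{D+d,\varepsilon}^2\le\|h\|_\infty^2\|b\|_{D,\varepsilon}^2 .$$

By Lemma A.3(i), (6) and (7),

$$(1-D^{-16})R\,b_0^2\le2\|fhb\|_{D+d,x}^2\le\big(\|h\|_\infty+2e^{-D/2}\big)^2\|b\|_{D,\varepsilon}^2 .$$

This proves (F1).

*Property* (F2). Let $W'$ consist of the lags in $\{1,\dots,N\}$ within distance $d$ of $W\cup\{0\}$. Then $|W'|\le D^{16}$. Take $\psi$ from (F2) for $x$ and $W'$, and define

$$\widetilde\psi=h(\chi\psi+\bar\chi\bar\psi)=h+h\chi(\psi-1)+h\bar\chi(\bar\psi-1).$$

The exponents of $h\chi$ and $h\bar\chi$ lie in $[-d,d]$. By the choice of $W'$, the last two terms contain only positive powers of $z$, and none in $W$. Thus $\widetilde\psi$ is a real filter in $\mathcal P_{-D}$ with $\widetilde\psi_0=1$ and $\widetilde\psi_W=0$.

Since $\widetilde\psi=f^*(fh\psi)+\bar f^{\,*}(\bar fh\bar\psi)$, inequalities (4), (7), (6) and Lemma A.3(ii) give

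$$\|\widetilde\psi\|_{-D,\varepsilon}\le\sqrt2\,\|fh\psi\|_{-D-d,\varepsilon}
\le\sqrt{2R}\,\Big(\sqrt{1+D^{-16}}\,\|fh\|+2e^{-D/2}\Big).$$

Finally, $\|fh\|\le e^{2/D^2}/\sqrt2$, which proves (F2). ∎

### A.5. Proof of Theorem 2.1

Define $\mathcal E(N,D)=\mathcal F(D^{4800})$. By (9), we may take $C=33\cdot4800$. By Lemmas A.1, A.2 and A.4, with probability at least $1-N^{-3}$ the sequence $\varepsilon$ is regular and $D^{60}$-flat at every $M\notin\mathcal E(N,D)$. The rest of the proof is deterministic, and uses Lemma A.3 with parameter $D^{12}$.

Note that $RSS_M(S)$ is the minimum of $\|b\|_{0,Y}^2$ over real filters supported on $S\cup\{0\}$ with $b_0=1$.

By (A2), $\phi(z)=\prod_{i\le p}(1-\alpha_iz)$ with $|\alpha_i|\le1$. Hence $\|\phi\|_\infty\le2^p$, and (3) and (6) give

$$\|b\|_{0,Y}\ge2^{-p}\|\phi b\|_{p,Y}=2^{-p}\|b\|_{p,\varepsilon}\ge2^{-p}N^{-10}\|b\|,\qquad b\in\mathcal P_0. \tag{15}$$

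So the design has full rank and $RSS_M>0$.

*Lower bound.* Put $h(z)=\prod_{i\le p}H_q(\alpha_iz)$ with $q=D^{10}$. Then $h=\phi g$ for a polynomial $g$ with $\deg g+p\le D^{12}$. Also $h_0=1$ and $\|h\|_\infty\le e^{2/D^9}$. Thus $\|h-1\|^2=\|h\|^2-1\le5D^{-9}$, which gives $\sum_{k=1}^D|h_k|\le3D^{-4}$.

Let $b\in\mathcal P_0$. By (1), $(hb)(B)Y_t=(gb)(B)\varepsilon_t$ for $t\in I_{D^{12}}$, whatever the initial values are. Moreover, $gb=h\cdot(b/\phi)$ as power series. Therefore

$$\|b\|_{0,Y}\ge e^{-2/D^9}\|gb\|_{D^{12},\varepsilon},\qquad
\|[gb]_D\|\ge(1-3D^{-4})\,\|[b/\phi]_D\|. \tag{16}$$

Lemma A.3(i) now yields

$$\|b\|_{0,Y}^2\ge(1-D^{-3})R\,\|[b/\phi]_D\|^2. \tag{17}$$

For $1\le k\le D$, a series $c$ with $c_0=1$ satisfies $(\phi c)_k=0$ exactly when $\sum_{j=1}^k\phi_{k-j}c_j=\beta_k$. By Cauchy–Schwarz,

$$\min\{\|[c]_D\|^2:\ c_0=1,\ (\phi c)_k=0\}=1+\tau_k. \tag{18}$$

The minimum is attained by a real polynomial of degree at most $D$. For $k>D$ the same holds, with $c=1$ and $\tau_k=0$.

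*Upper bound.* Fix $k\le M$ and let $c$ be the minimizing polynomial in (18). Take a real $\psi$ from (F2) that vanishes at the positive lags in $[k-2D,k]$. Then $b=\phi c\psi$ lies in $\mathcal P_0$ and has $b_0=1$. Since $\deg(\phi c)\le2D$, we also have $b_k=(\phi c)_k=0$. By Lemma A.3(ii),

$$\|b\|_{0,Y}^2=\|c\psi\|_{0,\varepsilon}^2\le(1+D^{-3})R\,(1+\tau_k).$$

The filter $\phi\psi$ gives the corresponding bound for the full model. Together with (17) and (18), this proves

$$\left|\frac{RSS_M}{R_M}-1\right|\le D^{-3},\qquad
\left|\frac{RSS_M(\{1,\dots,M\}\setminus\{k\})}{R_M(1+\tau_k)}-1\right|\le D^{-3}. \tag{19}$$

Taking the ratio gives the first bound in (2).

For the second bound, apply (17) to the fitted filter $b=1-\sum_k\widehat\beta_kz^k$, and put $c=b/\phi$. By (19), $\sum_{k=1}^Dc_k^2\le3D^{-3}$. For $k\le D$, it follows that

$$|\widehat\beta_k-\beta_k|=|(\phi(c-1))_k|\le\sqrt3\,D^{-3/2}\|\phi\|\le\|\phi\|/D .$$

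The statement on ordering follows from $(1+3/D)(1-1/D)>1+1/D$. ∎

### A.6. Proof of Theorem 2.2

Let $D=\lceil\log^2N\rceil$. All assertions below hold almost surely for large $N$, uniformly in $M\notin\mathcal E_N$. By Theorem 2.1 and the Borel–Cantelli lemma, $\Gamma$ belongs to the nested list, and (15) holds. It remains to show that $\Gamma$ is the unique minimizer over all subsets.

Put $V=\sum_{t=M+1}^N\varepsilon_t^2$. Since $RSS_M(\Gamma)\le V$, condition (A4) gives

$$\widetilde{GIC}(S)-\widetilde{GIC}(\Gamma)\ge n\log\frac{RSS_M(S)}V-2p+(|S|-|\Gamma|)a_N. \tag{20}$$

*The case $|S|>|\Gamma|$.* We use a discretized likelihood ratio, as in Barron and Cover (1991). For real $b\in\mathcal P_0$ with $b_0=1$ and for $v>0$, put

$$\Lambda(b,v)=v^{-n/2}\exp\big\{\tfrac12\big(V-\|b\|_{0,Y}^2/v\big)\big\}.$$

By (A3), this is a conditional likelihood ratio given $Y_1,\dots,Y_M$, so it has mean one.

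Restrict $v$ and the coefficients of $b$ to the grid $N^{-K}\mathbb Z\cap[-N^K,N^K]$, where $K$ is a fixed integer. There are at most $N^{(2K+2)(s+1)}$ triples $(M,b,v)$ with $s$ nonzero lag coefficients. By Markov's inequality, outside an event of probability $2N^{-3}$, all these triples, for all $s$, satisfy

$$\log\Lambda(b,v)\le(2K+5)(s+1)\log N.$$

By (A2) and (A3), $\max_{t\le N}|Y_t|\le N^{p+1}$ eventually. Let $b$ be the least squares filter for $S$, and let $v=RSS_M(S)/n$. By (15), each of $\|b\|$, $v$ and $1/v$ is bounded by a power of $N$ depending only on $p$. Thus, for $K$ large in terms of $p$, rounding to the grid changes $\log\Lambda$ by at most one.

The inequality $V/n-1\ge\log(V/n)$ gives $2\log\Lambda(b,v)\ge n\log(V/RSS_M(S))$. Therefore, for a constant $K_p$ and all $S$,

$$n\log\frac V{RSS_M(S)}\le K_p(|S|+1)\log N .$$

If $|S|>|\Gamma|$, then $|S|+1\le(p+2)(|S|-|\Gamma|)$. So (20) is positive when $C_p\ge(p+2)K_p+1$.

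*The case $|S|\le|\Gamma|$, $S\ne\Gamma$.* Some $k\in\Gamma$ is missing from $S$. Let $b$ be the least squares filter for $S$, and let $g$ be as in (16). Then $gb$ has $O(D^{12})$ nonzero coefficients.

By Bernstein's inequality and Borel–Cantelli,

$$\Big|\sum_{t\in I}\varepsilon_{t-i}\varepsilon_{t-j}-|I|\,\mathbf 1\{i=j\}\Big|\le N^{2/3}$$

for all intervals $I$ and lags $0\le i,j\le N$ for which the indices lie in $[1,N]$. For $i\ne j$, one first splits the sum into two sums of independent terms. It follows that $\|gb\|_{D^{12},\varepsilon}^2\ge(1-o(1))n\|gb\|^2$ and $V=(1+o(1))n$. By (16) and (18),

$$RSS_M(S)/V\ge(1-o(1))(1+\tau_k).$$

Since $n>N/2$ and $a_N=o(N)$, the right side of (20) is again positive. ∎

### A.7. Proof of Theorem 2.3

Put $D_*=D^{4800}$, $m=D_*^{30}$ and $u=D_*^{C+1}$. If $u\ge N/4$, no horizon is accepted and both claims are trivial. Otherwise we work on the event used in the proof of Theorem 2.1 with parameter $D_*$. There (19) holds, with $D_*$ in place of $D$, at all horizons outside $\mathcal E(N,D_*)$.

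Let $M$ be accepted. Each of the intervals $[M-u,M-6m]$ and $[M+6m,M+u]$ contains more than $D_*^C$ horizons. Choose $M_-$ in the first and $M_+$ in the second, both outside $\mathcal E(N,D_*)$. Since $R_M$ and $RSS_M$ are nonincreasing in $M$,

$$\frac{R_{M-6m}}{R_{M+6m}}\le\frac{R_{M_-}}{R_{M_+}}
\le\frac{1+D_*^{-3}}{1-D_*^{-3}}\Big(1+\frac1u\Big)\le1+3D_*^{-2}.$$

Thus (8) holds with parameter $D_*$, and $M\notin\mathcal F(D_*)=\mathcal E(N,D)$.

To count the other horizons, let $M_1\le u$ and $M_2\ge N/2-u$ be the smallest and largest horizons outside $\mathcal E(N,D_*)$. By telescoping, (19) and the bounds on $R_M$,

$$\sum_{M=M_1+u}^{M_2-u}\log\frac{RSS_{M-u}}{RSS_{M+u}}
\le2u\log\frac{RSS_{M_1}}{RSS_{M_2}}\le44u\log N .$$

All terms are nonnegative, and each horizon in this range that is not accepted contributes more than $1/(2u)$. Hence at most $88u^2\log N+4u+1\le u^3$ horizons are not accepted. ∎
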